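\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{proposition}[theorem]{\bf Proposition}
\newtheorem{corollary}[theorem]{\bf Corollary}
\newtheorem{definition}[theorem]{\bf Definition}
\newtheorem{example}[theorem]{\bf Example}
\newenvironment{proof}{\noindent{\em Proof:}}{\quad\hfill$\Box$\vspace{2ex}}
\def\bR{\mathbb R}
\def\bE{\mathbb E}
\def\bI{{\bf I}}
\def\bW{{\bf W}}
\def\bP{{\bf P}}
\def\bQ{{\bf Q}}
\def\bw{{\bf w}}
\def\ba{{\bf a}}
\def\bb{{\bf b}}
\def\bc{{\bf c}}
\def\bg{{\bf g}}
\def\br{{\bf r}}
\def\cN{{\cal N}}
\def\cL{{\cal L}}
\def\cA{{\cal A}}

\begin{document}
\title{\bf Convergence of Deep Convolutional Neural Networks without Absolute Summability}
\author{Claude}
\date{Autonomous unpublished manuscript}
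\maketitle

\begin{abstract}
Xu and Zhang proved that a deep ReLU convolutional network with summable biases converges pointwise, as its depth tends to infinity, if the product of the leading coefficients of its filter masks converges and the remaining coefficients are absolutely summable. We determine what can replace absolute summability. For nonzero masks of arbitrary lengths, every neuron converges uniformly for all summable biases, with a limit that is not always zero, if and only if the infinite product of the masks converges as a power series. Uniform convergence holds in $\ell^p$ when the products of consecutive masks also have a summable majorant. If the masks have bounded length and their normalized deviations from the identity are summable to some power, we characterize uniform convergence in $\ell^p$ by one scalar product and finitely many scalar series, and we show that this decay assumption is sharp. The sufficient conditions come from a theorem on general networks with increasing widths, which derives the convergence of a ReLU network from that of the same network with its activations removed.
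\end{abstract}

\section{Introduction}

A sequence of weights and biases determines a sequence of neural networks of increasing depth, much as a sequence of coefficients determines the partial sums of a series. Xu and Zhang asked when these networks converge, first for a fixed width \cite{XZ1} and then for convolutional neural networks (CNNs), whose widths grow with the depth \cite{XZ2}. Their main result, \cite[Theorem 6.2]{XZ2}, concerns a ReLU CNN with filter masks $\bw^{(n)}=(\bw^{(n)}_0,\dots,\bw^{(n)}_{s_n})$ and biases satisfying $\sum_n\|\bb_n\|_p<\infty$. It gives pointwise convergence in $\ell^p$ provided that
\begin{equation}\label{XZa}
\prod_{n=1}^\infty\bw_0^{(n)}\ \mbox{ converges to a nonzero limit}
\end{equation}
and
\begin{equation}\label{XZb}
\sum_{n=1}^\infty\sum_{j=1}^{s_n}\bigl|\bw^{(n)}_j/\bw^{(n)}_0\bigr|<\infty .
\end{equation}

Later work has gone in two directions. Conditions of the same summable type were established for leaky ReLU networks \cite{HXZ}, for residual networks \cite{HZ}, and for compositions of nonlinear operators \cite{SJMX}. Uniform convergence was proved in \cite{HXZ,XZ3} for layers that are eventually contractions with a common ratio less than one, in which case the limit does not depend on the input. Conditions on the sizes of individual layers cannot detect cancellation between layers. For instance, the masks $(1,(-1)^n/n)$ are neither contractive nor summably close to the identity. Cancellation is exploited in the stability estimates of Bayer, Friz and Tapia \cite{BFT} for residual networks, which are expressed through variation norms from rough path theory. Our conditions will involve no variation norm.

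We identify each mask with the polynomial $\sum_j\bw^{(n)}_jz^j$ and show that the convergence of the CNN is governed by the infinite product of these polynomials. The main results are as follows.
\begin{enumerate}
\item For nonzero masks of any lengths, the product converges coefficientwise if and only if every neuron converges uniformly for all summable biases and the limit is not always zero. If the products of consecutive masks have a summable majorant, the same criterion decides uniform convergence in $\ell^p$ (Theorem \ref{main}).
\item Condition \eqref{XZb} may be relaxed to
\begin{equation}\label{decay}
\sum_{n=1}^\infty\Bigl(\sum_{j=1}^{s_n}\bigl|\bw^{(n)}_j/\bw^{(n)}_0\bigr|\Bigr)^q<\infty\quad\mbox{for some integer }q\ge1,
\end{equation}
together with conditions on certain explicit series, which need not converge absolutely (Theorem \ref{explicit}). For masks of bounded length the resulting test is necessary and sufficient. Its case $q=1$ gives the theorem of Xu and Zhang, with uniform convergence.
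\item For general ReLU networks with increasing widths, neither the deviations of the weights from the identity nor the biases need be summable (Theorem \ref{general}). For bounded widths it suffices that the network without activations converge, from some layer on, to an invertible affine map (Corollary \ref{boundedwidth}).
\end{enumerate}

The main difficulty is that the activation function interrupts cancellation. In \cite{XZ2}, the ReLU is replaced by diagonal activation matrices, and convergence is required for every sequence of such matrices. This requirement can fail under our hypotheses (Example \ref{activation}). We regard the ReLU as an additive correction that acts only on neurons whose output is zero. This is the reflection of Lindley \cite{Lindley} and Skorokhod \cite{Skorokhod}. Our estimate of the total correction adapts the contraction idea of Harrison and Reiman \cite{HR} to reflection directions that vary with the layer and to unbounded dimension. Bounds on reflection terms also underlie Aida's work on reflected rough differential equations \cite{Aida}. For necessity, we construct biases that make any prescribed coefficient of the product visible in the output of the ReLU network.

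Section 2 describes CNNs by means of power series. Section 3 contains the estimate for the corrections, and Section 4 treats infinite products of masks. These are applied to general networks in Section 5 and to CNNs in Section 6. Section 7 examines the sharpness of the hypotheses.

\section{Convolutional Neural Networks and Power Series}

We fix $p\in[1,\infty]$. Entries of vectors and matrices are numbered from $0$, and finite vectors and matrices are extended by zeros. The $j$-th entry of a sequence $u$ is written $[u]_j$. Absolute values, suprema, inequalities and the ReLU function $\sigma(t):=\max(t,0)$ are applied entrywise.

A sequence $u$ is identified with the formal power series $\sum_{j\ge0}[u]_jz^j$. Convolution then becomes multiplication, and the identity mask is the polynomial $1$. We have $|uv|\le|u||v|$ and Young's inequality $\|uv\|_p\le\|u\|_1\|v\|_p$. We write $\cA_k:=\bR[z]/(z^{k+1})$ for the algebra of series truncated after degree $k$, with the $\ell^1$ norm. An element of $\cA_k$ is invertible exactly when its constant term is nonzero.

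Let $\bw^{(n)}=\sum_{j=0}^{s_n}\bw^{(n)}_jz^j$, with $s_n\ge1$, be the masks. As in \cite{XZ2}, the widths are $m_0:=d$ and $m_n:=m_{n-1}+s_n$, the biases are vectors $\bb_n\in\bR^{m_n}$, and the CNN is
\begin{equation}\label{cnn}
\cN_0(x):=x,\qquad \cN_n(x):=\sigma\bigl(\bw^{(n)}\cN_{n-1}(x)+\bb_n\bigr),\qquad x\in[0,1]^d .
\end{equation}
We call $[\cN_n]_j$ the $j$-th neuron, and the argument of $\sigma$ the preactivation. The recursion is triangular: neurons $0,\dots,k$ of a layer depend only on neurons $0,\dots,k$ of the preceding one. The biases are called {\bf summable} if $\sum_n\|\bb_n\|_p<\infty$.

\begin{definition}{\bf (Modes of convergence)}
The networks $\cN_n$ converge uniformly to $\cN$ if $\sup_{x\in[0,1]^d}\|\cN_n(x)-\cN(x)\|_p\to0$. They converge neuronwise uniformly if, for each $j$, the functions $[\cN_n]_j$ converge uniformly on $[0,1]^d$.
\end{definition}

The theorem of \cite{XZ2} places conditions on the masks that work for all summable biases at once. We give this property a name, leaving aside the masks for which all limits vanish.

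\begin{definition}{\bf (Admissible masks)}
A sequence of masks is $\ell^p$-admissible if the networks \eqref{cnn} converge uniformly for every summable sequence of biases, and for at least one such sequence the limit is not identically zero. It is neuronwise admissible if the same holds with neuronwise uniform convergence.
\end{definition}

Clearly, $\ell^p$-admissible masks are neuronwise admissible.

\section{ReLU Networks as Reflected Linear Networks}

In this section the widths $d=m_0\le m_1\le\cdots$ are arbitrary, $\bW_n\in\bR^{m_n\times m_{n-1}}$, $\bb_n\in\bR^{m_n}$, and
\begin{equation}\label{dnn}
\cN_0(x):=x,\qquad\cN_n(x):=\sigma\bigl(\bW_n\cN_{n-1}(x)+\bb_n\bigr),\qquad x\in[0,1]^d.
\end{equation}
If the activations are removed, layers $i+1,\dots,n$ compute the affine map $\cL_{n,i}(u):=\bW_{n,i}u+\bc_{n,i}$, where
$$
\bW_{n,i}:=\bW_n\cdots\bW_{i+1},\qquad\bc_{n,i}:=\sum_{l=i+1}^n\bW_{n,l}\bb_l ,
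$$
and $\bW_{i,i}$ is the identity. Let $\bI_{m',m}$ be the matrix of the inclusion $\bR^m\subseteq\bR^{m'}$. We measure the oscillation of these maps beyond layer $N$ by the entrywise suprema
\begin{equation}\label{Qg}
\bQ_N:=\sup_{N\le i\le n}|\bW_{n,i}-\bI_{m_n,m_i}|,\qquad\bg_N:=\sup_{n\ge N}|\bc_{n,N}| .
\end{equation}
Absolute values are taken after the products and sums have been formed, so cancellation is retained. We let $\|\bQ_N\|_p\in[0,\infty]$ be the supremum of $\|\bQ_Nu\|_p$ over finitely supported $u\ge0$ with $\|u\|_p\le1$. By definition,
\begin{equation}\label{Qbound}
|\bW_{n,i}u-u|\le\bQ_N|u|,\qquad u\in\bR^{m_i},\quad N\le i\le n .
\end{equation}

For a fixed input $x$, define the {\bf correction} at layer $n$ by
$$
\br_n:=\sigma\bigl(-\bW_n\cN_{n-1}(x)-\bb_n\bigr)\ge0 .
$$

\begin{lemma}\label{representation}
If $[\br_n]_j>0$, then $[\cN_n(x)]_j=0$. Moreover, for $n\ge N$,
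$$
\cN_n(x)=\cL_{n,N}(\cN_N(x))+\sum_{i=N+1}^n\bW_{n,i}\br_i .
$$
\end{lemma}
\begin{proof}
The first assertion holds because $\sigma(t)\sigma(-t)=0$. Since $\sigma(t)=t+\sigma(-t)$, we have $\cN_n(x)=\bW_n\cN_{n-1}(x)+\bb_n+\br_n$, and the formula follows by induction.
\end{proof}

The next estimate does not depend on how often the neurons switch on and off.

\begin{theorem}\label{apriori}
If $\|\bQ_N\|_p<1$, then for all $n\ge N$ and $x\in[0,1]^d$,
$$
\|\cN_n(x)-\cN_N(x)\|_p\le\frac{2}{1-\|\bQ_N\|_p}\Bigl(\|\bQ_N\|_p\|\cN_N(x)\|_p+\Bigl\|\max_{N\le l\le n}|\bc_{l,N}|\Bigr\|_p\Bigr).
$$
\end{theorem}
\begin{proof}
Fix $n$ and $x$. Put
$$
u_l:=\cN_l(x),\qquad R_l:=\sum_{i=N+1}^l\br_i,\qquad h:=\bQ_Nu_N+\max_{N\le l\le n}|\bc_{l,N}| .
$$
The vectors $u_N$ and $\br_i$ are nonnegative. Hence Lemma \ref{representation} and \eqref{Qbound} give
\begin{equation}\label{error}
|u_l-u_N-R_l|\le h+\sum_{i=N+1}^l\bQ_N\br_i\le h+\bQ_NR_n,\qquad N\le l\le n .
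\end{equation}
Suppose that $[R_n]_j>0$, and let $l$ be the last index in $(N,n]$ with $[\br_l]_j>0$. Then $[R_l]_j=[R_n]_j$ and $[u_l]_j=0$. Entry $j$ of \eqref{error} therefore reads
$$
[u_N]_j+[R_n]_j\le[h+\bQ_NR_n]_j .
$$
Thus $[R_n]_j\le[h+\bQ_NR_n]_j$, which is also true when $[R_n]_j=0$. We have shown that
\begin{equation}\label{self}
0\le R_n\le h+\bQ_NR_n .
\end{equation}
As $R_n$ has finite support, its norm is finite, and \eqref{self} yields $\|R_n\|_p\le\|h\|_p/(1-\|\bQ_N\|_p)$. By \eqref{error} and \eqref{self}, $|u_n-u_N|\le2(h+\bQ_NR_n)$. The norm of the right-hand side is at most $2\|h\|_p/(1-\|\bQ_N\|_p)$.
\end{proof}

\section{Infinite Products of Filter Masks}

For a CNN, the matrix $\bW_{n,i}$ represents multiplication by the polynomial
$$
\Pi_{n,i}:=\bw^{(n)}\cdots\bw^{(i+1)},\qquad\Pi_{i,i}:=1 .
$$
We follow the usual convention for infinite products, which asks that some tail have an invertible limit (see \cite{Knopp} for scalars and \cite{Trench} for matrices).

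\begin{definition}\label{productdef}{\bf (Convergent and dominated products)}
The product $\prod_n\bw^{(n)}$ converges if, for some $N$, the polynomials $\Pi_{n,N}$ converge coefficientwise to a power series with nonzero constant term. It is dominated if $H:=\sup_{0\le i\le n}|\Pi_{n,i}|$ belongs to $\ell^1$.
\end{definition}

Neither property is affected by changing finitely many masks. For domination, note that if $H'$ is the supremum over $N\le i\le n$, then $H\le H'\sum_{0\le i\le n\le N}|\Pi_{n,i}|$. We set
$$
\theta_N:=\Bigl\|\sup_{N\le i\le n}|\Pi_{n,i}-1|\Bigr\|_1 .
$$

\begin{lemma}\label{cauchy}
The product converges if and only if $\Pi_{n,i}\to1$ coefficientwise as $n\ge i\to\infty$. If it converges and is dominated, then $\|\bQ_N\|_p\le\theta_N\to0$.
\end{lemma}
\begin{proof}
If the product converges, then $\Pi_{n,i}=\Pi_{n,N}\Pi_{i,N}^{-1}\to1$ in every $\cA_k$, by continuity of inversion. Conversely, suppose that $\Pi_{n,i}\to1$, and choose $N$ with $[\Pi_{n,N}]_0\ge1/2$ for all $n\ge N$. Fix $k$. Writing $\Pi_{n,N}=\Pi_{n,i}\Pi_{i,N}$ for one large $i$ shows that $\Pi_{n,N}$ is bounded in $\cA_k$. The identity $\Pi_{n,N}-\Pi_{i,N}=(\Pi_{n,i}-1)\Pi_{i,N}$ then shows that it is a Cauchy sequence there.

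If the product converges, the sequence $\sup_{N\le i\le n}|\Pi_{n,i}-1|$ tends to zero entrywise and is bounded by $H+1$. So $H\in\ell^1$ implies $\theta_N\to0$ by dominated convergence. The matrix $\bQ_N$ is bounded entrywise by the Toeplitz matrix of this sequence, and Young's inequality gives $\|\bQ_N\|_p\le\theta_N$.
\end{proof}

To verify the two properties we expand the logarithm, as in Cauchy's classical test for scalar products \cite{Knopp}. Given polynomials $\ba_n$ and an integer $q\ge1$, let
\begin{equation}\label{Sn}
S_n:=\sum_{i=1}^n\sum_{l=1}^{q-1}\frac{(-1)^{l-1}}{l}\,\ba_i^l .
\end{equation}
Thus $S_n=0$ if $q=1$, and $S_n=\ba_1+\dots+\ba_n$ if $q=2$.

\begin{theorem}\label{test}
Let $\bw^{(n)}=\lambda_n(1+\ba_n)$, where the scalar product $\prod_{n\ge1}\lambda_n$ has a finite nonzero limit and $\sum_n\|\ba_n\|_1^q<\infty$. Then $\prod_n\bw^{(n)}$ converges if and only if $S_n$ converges coefficientwise. It is dominated if $\sup_n|S_n|\in\ell^1$.
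\end{theorem}
\begin{proof}
The numbers $\lambda_n\cdots\lambda_{i+1}$ are bounded and tend to $1$ as $n\ge i\to\infty$, so we may take $\lambda_n=1$. After changing finitely many masks, we may also assume $\|\ba_n\|_1\le1/2$. In the commutative Banach algebra $\ell^1$,
$$
\log(1+\ba_n)=S_n-S_{n-1}+E_n,\qquad\|E_n\|_1\le2\|\ba_n\|_1^q .
$$
Hence $\Pi_{n,i}=\exp\Lambda_{n,i}$, where $\Lambda_{n,i}:=S_n-S_i+\sum_{l=i+1}^nE_l$. The exponential is a homeomorphism from $\cA_k$ onto the set of elements with positive constant term. Since $\sum_l\|E_l\|_1<\infty$, it follows that $\Pi_{n,i}\to1$ coefficientwise if and only if $S_n-S_i\to0$ coefficientwise. Lemma \ref{cauchy} gives the first assertion.

For the second, let $G:=2\sup_n|S_n|+\sum_l|E_l|\in\ell^1$. Then $|\Lambda_{n,i}|\le G$, and so $|\Pi_{n,i}|\le\exp G\in\ell^1$.
\end{proof}

\section{Uniform Convergence of Networks with Increasing Widths}

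We return to the networks of Section 3. To include the results of \cite{XZ2}, we allow an additional summable perturbation of the weights.

\begin{theorem}\label{general}
Let $\bQ_N$ and $\bg_N$ be defined by \eqref{Qg} from $\bW_n$ and $\bb_n$. Let $\bP_n\in\bR^{m_n\times m_{n-1}}$, and suppose that
$$
\eta_N:=\|\bQ_N\|_p+\|\bg_N\|_p+\sum_{n>N}\|\bP_n\|_p\longrightarrow0 .
$$
Then the ReLU networks $\cN_n$ with weights $\bW_n+\bP_n$ and biases $\bb_n$ converge uniformly to a continuous function $\cN:[0,1]^d\to\ell^p$. There is a constant $C$ such that, for all large $n$,
$$
\sup_{x\in[0,1]^d}\|\cN_n(x)-\cN(x)\|_p\le C\eta_n .
$$
\end{theorem}
\begin{proof}
Fix $x$ and write $u_n:=\cN_n(x)$. These vectors are also the outputs at $x$ of the network with weights $\bW_n$ and biases $\bb_n':=\bb_n+\bP_nu_{n-1}$. Let $\bc'_{l,N}$ be formed from these biases. By \eqref{Qbound}, for $N\le l\le T$,
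$$
|\bc'_{l,N}|\le\bg_N+(\bI+\bQ_N)\sum_{i=N+1}^T|\bP_iu_{i-1}| .
$$
Take $N$ with $\eta_N\le1/12$. Put $\tau:=\sum_{i>N}\|\bP_i\|_p$ and $\Delta:=\max_{N\le n\le T}\|u_n-u_N\|_p$. Theorem \ref{apriori} gives
$$
\Delta\le3\bigl(\|\bQ_N\|_p\|u_N\|_p+\|\bg_N\|_p+2\tau(\|u_N\|_p+\Delta)\bigr).
$$
Since $6\tau\le1/2$ and $T$ is arbitrary, we obtain
\begin{equation}\label{cauchyestimate}
\sup_{n\ge N}\|\cN_n(x)-\cN_N(x)\|_p\le12\eta_N\bigl(1+\|\cN_N(x)\|_p\bigr).
\end{equation}
Each $\cN_N$ is continuous, hence bounded on $[0,1]^d$. Applying \eqref{cauchyestimate} with one fixed $N$ bounds $\|\cN_n(x)\|_p$ uniformly in $n$ and $x$. The right-hand side of \eqref{cauchyestimate} is therefore at most $C\eta_N$, and completeness of $\ell^p$ finishes the proof.
\end{proof}

Summable biases need no separate hypothesis when $\|\bQ_N\|_p\to0$, because \eqref{Qbound} gives
\begin{equation}\label{summablebias}
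\|\bg_N\|_p\le(1+\|\bQ_N\|_p)\sum_{n>N}\|\bb_n\|_p .
\end{equation}
In particular, \cite[Theorem 5.2]{XZ2} follows from the case $\bW_n=\bI_{m_n,m_{n-1}}$, where $\bQ_N=0$. For bounded widths the hypothesis simplifies, and it is necessary whenever the limit is nondegenerate in the following sense.

\begin{corollary}\label{boundedwidth}
Suppose that $m_n=m$ for large $n$. If, for some $N$, the maps $\cL_{n,N}$ converge to an invertible affine map of $\bR^m$, then the networks \eqref{dnn} converge uniformly. Conversely, such an $N$ exists if the networks converge at $m+1$ inputs to affinely independent vectors of $\bR^m$ with positive entries.
\end{corollary}
\begin{proof}
In the first case, $\cL_{n,i}=\cL_{n,N}\circ\cL_{i,N}^{-1}$ tends to the identity as $n\ge i\to\infty$. Only finitely many entries are involved, so $\|\bQ_i\|_p+\|\bg_i\|_p\to0$. Theorem \ref{general} applies with $\bP_n=0$.

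For the converse, call the inputs $x_0,\dots,x_m$. Beyond some layer $N$ with $m_N=m$, all neurons are positive at these inputs. By Lemma \ref{representation}, $\cN_n(x_l)=\cL_{n,N}(\cN_N(x_l))$ for $n\ge N$. The left-hand sides are affinely independent for large $n$, so the points $\cN_N(x_l)$ form an affine basis. The maps $\cL_{n,N}$ converge on this basis, and their limit sends it to another affine basis.
\end{proof}

\section{Uniform Convergence of Deep Convolutional Neural Networks}

From now on $\cN_n$ is the CNN \eqref{cnn}, so that $\bc_{n,i}=\sum_{l=i+1}^n\Pi_{n,l}\bb_l$. We begin with sufficient conditions.

\begin{theorem}\label{sufficient}
Suppose that $\prod_n\bw^{(n)}$ converges.
\begin{enumerate}
\item[(i)] If $\bc_{n,0}$ converges coefficientwise, then $\cN_n$ converges neuronwise uniformly.
\item[(ii)] If the product is dominated and $\|\bg_n\|_p\to0$, then $\cN_n$ converges uniformly, with error $O(\theta_n+\|\bg_n\|_p)$.
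\end{enumerate}
In each part, the condition on the biases holds whenever they are summable.
\end{theorem}
\begin{proof}
Part (ii) and its version for summable biases follow from Lemma \ref{cauchy}, Theorem \ref{general} and \eqref{summablebias}.

For (i), fix $k$. By triangularity, neurons $0,\dots,k$ form a ReLU network with widths $\min(m_n,k+1)$. For large $N$, its maps $\cL_{n,N}$ act on $\cA_k$ by
$$
u\mapsto\Pi_{n,N}u+\bc_{n,N},\qquad\mbox{where }\ \bc_{n,N}=\bc_{n,0}-\Pi_{n,N}\bc_{N,0}.
$$
They converge to an invertible affine map, so Corollary \ref{boundedwidth} applies. If the biases are summable, then $\bc_{n,N}=\Pi_{n,N}\sum_{l=N+1}^n\Pi_{l,N}^{-1}\bb_l$ converges in $\cA_k$, since the elements $\Pi_{l,N}^{-1}$ are bounded there. Hence $\bc_{n,0}$ converges as well.
\end{proof}

For necessity, we first show that a nonzero limit cannot survive when the product of the leading coefficients degenerates. No bound on the other coefficients is assumed.

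\begin{lemma}\label{degenerate}
Suppose that $\prod_{l=i+1}^n\sigma(\bw_0^{(l)})\to0$ as $n\to\infty$, for every $i\ge1$. If $\cN_n(x)$ converges entrywise at an input $x$ for all summable biases, then its limit is always zero.
\end{lemma}
\begin{proof}
Assume that some summable biases $\bb_n$ give a nonzero limit. Let $j$ be the least index for which $y_n:=[\cN_n(x)]_j$ has a limit $c>0$. Let $v_n$ be obtained from $\cN_n(x)$ by setting the entries of index at least $j$ to zero. Then $\|v_n\|_p\to0$. Choose $1\le n_1<n_2<\cdots$ such that $y_n>0$ for $n\ge n_1$ and
$$
\|v_{n_r}\|_p+\sum_{n>n_r}\|\bb_n\|_p\le2^{-r},\qquad\prod_{l=n_r+1}^{n_{r+1}}\sigma(\bw^{(l)}_0)\le\frac12 .
$$
Put $\mu_n:=1+\#\{r:n_r\le n\}$ and
$$
\bb_n':=\mu_{n-1}\bb_n+(\mu_n-\mu_{n-1})v_n .
$$
These biases are summable, since $\sum_n\|\bb_n'\|_p\le\sum_n\|\bb_n\|_p+\sum_r2^{-r}$. Let $\cN_n'$ be the corresponding network, and put $y_n':=[\cN_n'(x)]_j$. By hypothesis, the sequence $y_n'$ is bounded.

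For real $t$ we have $\sigma(\mu_{n-1}t+(\mu_n-\mu_{n-1})\sigma(t))=\mu_n\sigma(t)$. Induction on $n$ thus gives $[\cN_n'(x)]_l=\mu_n[\cN_n(x)]_l$ for all $l<j$. For $n>n_1$, the bias and the neurons of index below $j$ contribute $y_n-\bw_0^{(n)}y_{n-1}$ to the $j$-th preactivation of the original network. In the new network they contribute $\mu_{n-1}$ times as much. Since $\sigma(t)\ge t$,
\begin{equation}\label{comparison}
y_n'\ge\bw_0^{(n)}y'_{n-1}+\mu_{n-1}\bigl(y_n-\bw_0^{(n)}y_{n-1}\bigr).
\end{equation}

For $n_r\le n\le n_{r+1}$, set $D_{r,n}:=y_n-y_n'/(r+1)$. As $r\to\infty$, these numbers tend to $c$ uniformly over the indicated range, so they are positive for large $r$. If $n_r<n\le n_{r+1}$, then $\mu_{n-1}=r+1$, and \eqref{comparison} gives
$$
D_{r,n}\le\bw_0^{(n)}D_{r,n-1}\le\sigma(\bw_0^{(n)})D_{r,n-1}.
$$
Hence $D_{r,n_{r+1}}\le D_{r,n_r}/2$ for large $r$. In the limit $c\le c/2$, a contradiction.
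\end{proof}

We come to the main theorem.

\begin{theorem}\label{main}
Let $\bw^{(n)}$ be nonzero masks of arbitrary lengths. They are neuronwise admissible if and only if $\prod_n\bw^{(n)}$ converges. If the product is dominated, both statements are also equivalent to $\ell^p$-admissibility.
\end{theorem}
\begin{proof}
For $i\ge1$, consider the input $x=0$ with $\bb_i=(1,0,\dots,0)$ and all other biases zero. Then
\begin{equation}\label{firstneuron}
[\cN_n(0)]_0=\prod_{l=i+1}^n\sigma(\bw_0^{(l)}),\qquad n\ge i.
\end{equation}
If the product of the masks converges, this has a positive limit when $i$ is large. By Theorem \ref{sufficient}, the masks are then neuronwise admissible, and they are $\ell^p$-admissible in the dominated case.

It remains to prove that neuronwise admissible masks have a convergent product. By Lemma \ref{cauchy}, we must show for each $k$ that
\begin{equation}\label{induction}
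\Pi_{n,i}\to1\ \mbox{ in }\cA_k\quad\mbox{as }n\ge i\to\infty .
\end{equation}
The sequence \eqref{firstneuron} converges for every $i$. By Lemma \ref{degenerate}, its limit is positive for some $i=N_0$. Thus $\bw_0^{(n)}>0$ for $n>N_0$, and \eqref{induction} holds for $k=0$. Let $\nu$ be the index of the first nonzero coefficient of the nonzero polynomial $\Pi_{N_0,0}$. It is also the index of the first nonzero coefficient of $\Pi_{N,0}$ for every $N\ge N_0$.

Now let $k\ge1$, and assume \eqref{induction} for $k-1$. Choose $N>N_0$ such that $m_N>\nu+k$ and
\begin{equation}\label{half}
\sum_{l=0}^{k-1}\bigl|[\Pi_{n,N}-1]_l\bigr|\le\frac12,\qquad n\ge N .
\end{equation}
Take the entries of $\bb_1,\dots,\bb_{N-1}$ successively so large that all preactivations in these layers are positive on $[0,1]^d$. Then $\bw^{(N)}\cN_{N-1}(x)-\Pi_{N,0}x$ does not depend on $x$. For $0\le t\le1$, let $x(t):=(t,0,\dots,0)$ if $[\Pi_{N,0}]_\nu>0$, and $x(t):=(1-t,0,\dots,0)$ otherwise. In both cases,
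$$
\bw^{(N)}\cN_{N-1}(x(t))=v+tz^\nu f,
$$
where $v\in\bR^{m_N}$ and the polynomial $f$ are independent of $t$, and $[f]_0>0$. Put
$$
h:=z^{\nu+1}+\dots+z^{\nu+k},\qquad\bb_N:=h-v,\qquad\bb_n:=0\quad(n>N).
$$
These biases are summable, and $\cN_N(x(t))=\sigma(h+tz^\nu f)$. We claim that
\begin{equation}\label{linearregime}
\cN_n(x(t))\equiv\Pi_{n,N}\,(h+tz^\nu f)\pmod{z^{\nu+k+1}}\qquad\mbox{for all }n\ge N
\end{equation}
whenever $t\ge0$ is small enough.

Consider first $t=0$. The coefficients of $\Pi_{n,N}h$ of index at most $\nu$ vanish. For $1\le j\le k$, the coefficient of index $\nu+j$ is $\sum_{l<j}[\Pi_{n,N}]_l$, which is at least $1/2$ by \eqref{half}. By induction on $n$, the activation changes none of these coefficients. This proves \eqref{linearregime} for $t=0$, and shows that neurons $\nu+1,\dots,\nu+k$ are at least $1/2$ at $x(0)$ in all layers $n\ge N$.

A uniformly convergent sequence of continuous functions on $[0,1]^d$ is equicontinuous. Hence, for all small $t>0$, these $k$ neurons are positive at $x(t)$ in every layer $n\ge N$. In the same layers, the preactivations of index less than $\nu$ are zero, and that of index $\nu$ is $t[f]_0[\Pi_{n,N}]_0>0$. So all preactivations of index at most $\nu+k$ are nonnegative, which proves the claim.

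Fix one such $t>0$, and subtract \eqref{linearregime} at $0$ from \eqref{linearregime} at $t$. Since every neuron converges, $\Pi_{n,N}f$ converges in $\cA_k$. As $f$ is invertible in $\cA_k$, the sequence $\Pi_{n,N}$ converges there too. Its limit is invertible by \eqref{half}. Therefore $\Pi_{n,i}=\Pi_{n,N}\Pi_{i,N}^{-1}\to1$ in $\cA_k$, and the induction is complete.
\end{proof}

Combined with Theorem \ref{test}, this yields conditions that can be read off the coefficients of the masks.

\begin{theorem}\label{explicit}
Suppose that $\bw_0^{(n)}\ne0$ for all $n$ and that \eqref{decay} holds with exponent $q$. Define $S_n$ by \eqref{Sn} with $\ba_n:=\bw^{(n)}/\bw^{(n)}_0-1$, and consider the conditions
\begin{enumerate}
\item[(A)] $\prod_{n\ge1}\bw_0^{(n)}$ converges to a nonzero limit;
\item[(B)] $S_n$ converges coefficientwise;
\item[(C)] $\sum_k\sup_n|[S_n]_k|<\infty$.
\end{enumerate}
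Conditions (A) and (B) are necessary for $\ell^p$-admissibility, and the three conditions together are sufficient. If the lengths $s_n$ are bounded, the masks are $\ell^p$-admissible if and only if (A) and (B) hold.
\end{theorem}
\begin{proof}
If the masks are $\ell^p$-admissible, their product converges by Theorem \ref{main}. Taking constant terms gives (A), and then Theorem \ref{test} gives (B). Under (A), (B) and (C), the product is convergent and dominated by Theorem \ref{test}, so Theorem \ref{main} applies. If $s_n\le s$, every $S_n$ has degree at most $(q-1)s$, and (B) implies (C).
\end{proof}

For $q=1$, conditions (B) and (C) hold trivially, and we recover \cite[Theorem 6.2]{XZ2} with uniform convergence. For $q=2$ and $s_n=s$, condition (B) asks only that the series
$$
\sum_{n=1}^\infty\bw_j^{(n)}/\bw_0^{(n)},\qquad1\le j\le s,
$$
converge, possibly conditionally. If $\|\ba_n\|_1=O(n^{-\alpha})$ for any $\alpha>0$, the theorem applies with any $q>1/\alpha$. For masks with two entries, no decay assumption is needed.

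\begin{corollary}\label{two}
Let $\bw^{(n)}=\bw_0^{(n)}(1+t_nz)$ with $\bw_0^{(n)}\ne0$. These masks are $\ell^p$-admissible if and only if \eqref{XZa} holds and both $\sum_nt_n$ and $\sum_nt_n^2$ converge.
\end{corollary}
\begin{proof}
Sufficiency is the case $q=2$ of Theorem \ref{explicit}. Conversely, Theorem \ref{main} gives \eqref{XZa} and the coefficientwise convergence of $\prod_{i\le n}(1+t_iz)$. The coefficients of $z$ and $z^2$ are $\sum_{i\le n}t_i$ and $\frac12\bigl((\sum_{i\le n}t_i)^2-\sum_{i\le n}t_i^2\bigr)$.
\end{proof}

The required cancellation occurs by itself when the masks are drawn at random.

\begin{corollary}\label{random}
Let $\bw^{(n)}=1+\ba_n$, where the $\ba_n\in\bR^{s_n+1}$ are independent random vectors with mean zero. If
$$
V:=\sum_{k\ge0}\Bigl(\sum_{n\ge1}\bE\,[\ba_n]_k^2\Bigr)^{1/2}<\infty,
$$
then the masks are almost surely $\ell^p$-admissible.
\end{corollary}
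\begin{proof}
Minkowski's inequality gives $\bE\sum_n\|\ba_n\|_1^2\le V^2$. Each coefficient of $S_n=\sum_{i\le n}\ba_i$ is a martingale bounded in $L^2$, and so converges almost surely. Doob's $L^2$ maximal inequality gives $\bE\|\sup_n|S_n|\|_1\le2V$. Apply Theorem \ref{test} with $q=2$ and $\lambda_n=1$, and then the sufficiency part of Theorem \ref{main}, whose proof does not use that the masks are nonzero.
\end{proof}

For example, let $\bw^{(n)}=1+\alpha_n\sum_{j=1}^s\xi_{n,j}z^j$ with independent standard normal variables $\xi_{n,j}$. These masks are almost surely admissible if $\sum_n\alpha_n^2<\infty$. Otherwise $[\Pi_{n,0}]_1=\sum_{i\le n}\alpha_i\xi_{i,1}$ diverges almost surely, by Kolmogorov's three-series theorem, and they are almost surely not admissible. Thus $\alpha_n=n^{-\alpha}$ gives admissible masks exactly when $\alpha>1/2$, whereas \eqref{XZb} requires $\alpha>1$.

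Theorem \ref{sufficient}(ii) also allows cancellation in the biases. Suppose that the tails $B_n:=\sum_{l>n}\bb_l$ exist entrywise. Summation by parts gives
$$
\bc_{n,N}=\Pi_{n,N}B_N-B_n-\sum_{l=N+1}^n\Pi_{n,l}(\bw^{(l)}-1)B_{l-1}.
$$
For a dominated product we may bound each $|\Pi_{n,l}|$ by $H$. It follows that $\|\bg_N\|_p\to0$ if $\|\sup_{n\ge N}|B_n|\|_p\to0$ and $\sum_l\|\bw^{(l)}-1\|_1\|B_{l-1}\|_p<\infty$. For instance, the CNN with masks $1+(-1)^nn^{-2/3}z$ and biases $((-1)^nn^{-1/2},0,\dots,0)$ converges uniformly.

\section{Sharpness of the Conditions}

For masks of bounded length satisfying \eqref{decay}, Theorems \ref{test} and \ref{explicit} show that convergence of the product implies $\ell^p$-admissibility. We now prove that no weaker monotone bound on the size of the masks has this consequence. The construction factors long filters into short ones, a device used by Zhou \cite{Zhou}.

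\begin{proposition}\label{sharp}
Let $\varepsilon_n>0$ be nonincreasing, with $\sum_n\varepsilon_n^q=\infty$ for every $q\ge1$. There are masks with $s_n=2$, $\bw_0^{(n)}=1$ and $\|\bw^{(n)}-1\|_1\le\varepsilon_n$ whose product converges, and biases with $\sum_n\|\bb_n\|_1<\infty$, such that $\sup_n\|\cN_n(0)\|_\infty=\infty$.
\end{proposition}
\begin{proof}
We build the network in stages $k=1,2,\dots$. Stage $k$ begins with a layer having mask $1$ and bias $2^{-k}(1+z+\dots+z^k)$. The width there is at least $d+2k$, so this bias is allowed. All other biases of the stage are zero. Let $u$ be the output of this layer at the input $0$. Its entries of index at most $k$ are positive. Choose $r_k\in(0,1]$ so small that
$$
\delta_k:=(1+r_k)^k-1<\min\Bigl(\frac1k,\ \frac{\min_{j\le k}[u]_j}{\max_{j\le k}[u]_j}\Bigr).
$$
The rest of the stage consists of blocks of $k$ layers. For a block ending at layer $n$, put $r:=\min(r_k,\varepsilon_n/3)$. Its masks are the real linear and quadratic factors, with constant term $1$, of
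$$
1+(rz)^k=\prod_{\zeta^k=-1}(1-\zeta rz),
$$
followed by as many masks $1$ as needed. In the $\ell^1$ norm, each mask is within $2r+r^2\le\varepsilon_n$ of $1$. This gives the required bound, since $(\varepsilon_n)$ is nonincreasing. Every product of consecutive masks in the block is within $\delta_k$ of $1$.

Modulo $z^{k+1}$, the product of the masks from the start of the stage to any of its layers has the form $f+Mz^k$. Here $\|f-1\|_1\le\delta_k$, and $M\ge0$ is the sum of the numbers $r^k$ over the completed blocks. By the choice of $\delta_k$, the coefficients of $(f+Mz^k)u$ of index at most $k$ are positive. So the activation does not alter these neurons during the stage, and at the end of a block neuron $k$ equals $[u]_k+M[u]_0$. Because $(\varepsilon_n)$ is nonincreasing and $\sum_n\varepsilon_n^k=\infty$, we can make $M$ as large as we wish by adding blocks. We end the stage once $M[u]_0\ge k$. This makes $\|\cN_n(0)\|_\infty$ unbounded.

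Finally, fix $l$, and let $n\ge i$ lie beyond the start of a stage $k>l$. Complete blocks equal $1$ in $\cA_l$. Thus $\Pi_{n,i}$ equals in $\cA_l$ a product of at most two incomplete blocks, each within $1/k$ of $1$. By Lemma \ref{cauchy}, the product converges.
\end{proof}

On the other hand, admissibility itself forces no rate of decay, and Theorem \ref{main} covers masks beyond the reach of \eqref{decay}.

\begin{example}\rm
Let $\rho_n\le1/2$ decrease to zero arbitrarily slowly, let $\varphi:=2\pi\sqrt2$, and put
$$
\bw^{(n)}:=1-2\rho_n\cos(n\varphi)z+\rho_n^2z^2,\qquad\mbox{so that}\qquad\log\bw^{(n)}=-2\sum_{k\ge1}\frac{\rho_n^k\cos(kn\varphi)}kz^k .
$$
The distance from $k\sqrt2$ to the nearest integer $m$ is $|2k^2-m^2|/(k\sqrt2+m)\ge1/(4k)$. Hence any sum of $\cos(kn\varphi)$ over consecutive values of $n$ has modulus at most $1/|\sin(\pi k\sqrt2)|\le2k$. Summation by parts gives $|[\log\Pi_{n,i}]_k|\le4\rho_N^k$ for $n\ge i\ge N$. Consequently $\theta_N\le\exp(8\rho_N)-1$. The product is convergent and dominated, and the masks are $\ell^p$-admissible for every $p$.
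\end{example}

For $p<\infty$, domination cannot be replaced by convergence of the product in the $\ell^1$ norm. In particular, the supremum defining $\bQ_N$ cannot be moved outside the norm in Theorem \ref{general}.

\begin{example}\rm
Let $\varepsilon_n:=1/(2+\log n)$ and, recursively, $k_n:=m_{2n-2}$. Take zero biases and
$$
\bw^{(2n-1)}:=1-\varepsilon_nz^{k_n},\qquad\bw^{(2n)}:=\sum_{l=0}^n(\varepsilon_nz^{k_n})^l .
$$
Both masks tend to $1$ in $\ell^1$, and their product is within $2^{-n-1}$ of $1$. Hence $\|\Pi_{n,i}-1\|_1\to0$ as $n\ge i\to\infty$. The shifts of a vector in $\bR^{k_n}$ by multiples of $k_n$ have disjoint supports. Therefore layer $2n-1$ leaves its nonnegative input unchanged, while layer $2n$ multiplies the $p$-th power of the norm by at least $1+\varepsilon_n^p$. So $\|\cN_n(x)\|_p\to\infty$ for all $x\ne0$ and $p<\infty$.
\end{example}

The next example shows that our results do not follow from the activation matrix criterion \cite[Theorem 3.6]{XZ2}. That criterion requires $J_n\bW_n\cdots J_1\bW_1$ to converge for all diagonal matrices $J_n$ with entries $0$ and $1$.

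\begin{example}\label{activation}\rm
Divide the positive integers into consecutive intervals $I_1,I_2,\dots$ with $\#I_r=r$. Let $\bw^{(n)}:=1+t_nz$, where $t_n:=(-1)^rr^{-3/2}$ for $n\in I_r$. Both $\sum_nt_n$ and $\sum_nt_n^2$ converge, so the masks are $\ell^p$-admissible by Corollary \ref{two}. Let $J_n$ annihilate only the entry of index $1$ when $n$ is the last element of an interval, and let $J_n$ be the identity otherwise. Apply $J_n\bW_n\cdots J_1\bW_1$ to $(1,0,\dots,0)$. Over $I_r$, the entry of index $2$ increases by
$$
\sum_{i,l\in I_r,\ i<l}t_it_l=\frac{r-1}{2r^2}.
$$
These increments have an infinite sum, so the matrix product diverges.
\end{example}

We close with two remarks on scope. First, the necessity in Theorem \ref{main} depends on uniformity in the input. The masks $\bw^{(n)}=1-z$ have a divergent product, yet $0\le\cN_n(x)\le\cN_{n-1}(x)+|\bb_n|$, so every neuron converges pointwise for summable biases. Second, the description of neuronwise admissibility is complete for nonzero masks, while that of $\ell^p$-admissibility assumes domination or the bounded-length hypotheses of Theorem \ref{explicit} or Corollary \ref{two}. Proposition \ref{sharp} shows that the criterion fails in $\ell^p$ without some such assumption.

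\end{document}
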